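\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\cF}{\mathcal F}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cG}{\mathcal G}
\newcommand{\cL}{\mathcal L}
\newcommand{\ex}{\operatorname{ex}}

\begin{document}

\title{Exact Phase Transitions in Random Constraint Satisfaction Problems down to the Critical Domain Size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper we determine how fast the domain size $d$ of Model RB must grow with the number $n$ of variables for the first moment to give the exact phase transition. For every fixed arity $k\ge2$ and tightness $0<p<1$, the critical size is $d_{cr}=(\ln n/\ln(1/p))^{1/k}$. If $d\ge(1+\delta)d_{cr}$ for a constant $\delta>0$, the transition occurs at $-n\ln d/\ln(1-p)$ constraints. If $d\to\infty$ and $d\le(1-\delta)d_{cr}$, any linear number of constraints already makes almost all instances unsatisfiable. Earlier results for fixed $k$ required $d=n^\alpha$ with $\alpha>1/(2k-1)$, and an upper bound on $p$. When $d$ grows faster than every power of $\ln n$, we also let $k=o(n)$ and $p$ vary, and prove that the first moment is exact if and only if the average degree at the predicted point tends to infinity. One of our tools is a theorem which finds, within a logarithmic factor, the domain size needed to satisfy random constraints on an arbitrary hypergraph.
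\end{abstract}

\section{Introduction}

Phase transitions in NP-complete problems have been studied intensively since the experiments of Cheeseman, Kanefsky and Taylor (1991), and locating them rigorously has proved difficult. For random $k$-SAT, Friedgut (1999) showed that the transition is sharp. Ding, Sly and Sun (2022) found its position for large $k$, and only very recent work covers every $k\ge3$ (see Panchenko, 2026, and the references there). For the constraint satisfaction problem (CSP), Williams and Hogg (1994) and Smith and Dyer (1996) predicted that the transition lies where the expected number of solutions equals one. Achlioptas et al.\ (2001) showed that this prediction fails in many models with a fixed domain, because some variable loses all of its values to the constraints around it.

Xu and Li (2000) introduced Model RB, in which the domain size is $d=n^\alpha$. With $\tau=1/(1-p)$, they proved the prediction correct when $\alpha>1/k$ and $k\ge\tau$. The best improvement known to us is that of Liu, Xu and Zhou (2020), whose conditions are
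\begin{equation}\label{old}
\alpha>\frac1{2k-1}\qquad\text{and}\qquad k\ge\frac{\tau\ln\tau}{\tau-1}.
\end{equation}
For $k=2$ these say $\alpha>1/3$ and $p\le0.796\ldots$. The same authors showed that the second moment of the number of solutions cannot go beyond (\ref{old}), and asked how slowly the domain may grow if the transition is to remain exactly known. Frieze and Wormald (2005) and Fan, Shen and Xu (2012) obtained exact transitions in models where the arity may grow, with $k\ln d$ at least of order $\ln n$. For binary constraints, Frieze and Molloy (2006) found how fast the domain must grow for a nontrivial threshold to exist, and determined the order of magnitude of that threshold.

In this paper we answer the question of Liu, Xu and Zhou for all fixed $k$ and $p$. Both conditions in (\ref{old}) are removed, and the polynomial domain size is replaced by $(1+\delta)(\ln n/\ln(1/p))^{1/k}$, in which the leading constant is best possible. For domains larger than every power of $\ln n$, we further characterize the sequences $k=o(n)$ and $p$ for which the prediction is exact. For such domains and fixed $k$, we also locate the true transition when $1-p=d^{-\beta}$ with $0<\beta<k-1$, where the prediction is wrong.

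Two arguments are used. The first adapts the proof of the spread lemma (Alweiss et al., 2021; Frankston et al., 2021), in the planted form given by Mossel et al.\ (2022). That proof adds random elements in rounds, which here would mean adding compatible tuples and so changing $p$. We add new domain values instead. The second argument handles the smallest domains. It solves a few atypical constraints separately and applies a weighted second moment to the rest. Balancing weights were used for $k$-SAT by Achlioptas and Peres (2004), and growing a set of bad constraints until the rest is well behaved is a familiar device (e.g., Galanis et al., 2021).

\section{Definitions and Notations}

A CSP has $n$ variables, each with domain $[d]=\{1,\dots,d\}$, and a list of constraints. A constraint $C$ consists of a {\em scope} $V(C)$, which is a nonempty tuple of distinct variables, and a relation $R_C$ of {\em compatible} tuples of values. A {\em solution} is an assignment that gives a compatible tuple to every scope. We write $N$ for the number of solutions and $\Pr(Sat)$ for $\Pr(N>0)$. The abbreviation ``whp'' means with probability tending to $1$ as $n\to\infty$.

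An instance of Model RB is generated as follows, all choices being independent.

\smallskip\noindent
{\em Step 1. Draw $t$ scopes, each a uniformly random tuple of $k$ distinct variables.\\
Step 2. For each scope, declare a uniformly random set of $pd^k$ tuples incompatible.}
\smallskip

\noindent
Here $0<p<1$ and $pd^k$ is an integer. When $p$ is called constant, $pd^k$ may be rounded either way; the estimates for that case are uniform for $p$ in a compact subset of $(0,1)$. In Model RD (Xu \& Li, 2006), Step 2 instead makes each tuple incompatible independently with probability $p$. We put
\begin{equation}
\tau=\frac1{1-p},\qquad t_{cr}=\frac{n\ln d}{\ln\tau},\qquad
\Delta=\frac{kt_{cr}}n,\qquad d_{cr}=\left(\frac{\ln n}{\ln(1/p)}\right)^{1/k}.
\end{equation}
Thus $\Delta$ is the average number of constraints on a variable when $t=t_{cr}$. Since $E(N)=d^n\tau^{-t}$, the Markov inequality gives
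\begin{equation}\label{first}
\Pr(Sat)\le d^{-\epsilon n}\quad\text{when }t\ge(1+\epsilon)t_{cr}.
\end{equation}

\begin{definition}
The model has an exact phase transition at $t^*=t^*(n)$ if, for every constant $0<\epsilon<1$, $\Pr(Sat)\to1$ when $t\le(1-\epsilon)t^*$ and $\Pr(Sat)\to0$ when $t\ge(1+\epsilon)t^*$.
\end{definition}

The scopes form the {\em constraint hypergraph} $H$. For a set $S$ of variables, $m(S)$ is the number of scopes contained in $S$, and $\rho(H)=\max_{S\neq\emptyset}m(S)/|S|$. We shall also perform Step 2 on a given hypergraph, in which each constraint $C$ may have its own arity and its own tightness $p_C<1$.

\begin{definition}
With $\tau_C=1/(1-p_C)$, let
\begin{equation}
\lambda=\max_{S\ne\emptyset}\Big(\prod_{C:\,V(C)\subseteq S}\tau_C\Big)^{1/|S|}.
\end{equation}
\end{definition}

If all the constraints have the same tightness, then $\lambda=\tau^{\rho(H)}$.

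\section{Main Results}

\begin{theorem}\label{t1}
Let $k\ge2$, $0<p<1$ and $0<\delta<1$ be constants, and let $d=d(n)\to\infty$.

(a) If $d\ge(1+\delta)d_{cr}$, then Model RB has an exact phase transition at $t_{cr}$.

(b) If $d\le(1-\delta)d_{cr}$, then $\Pr(Sat)\to0$ when $t\ge\epsilon n$, for every constant $\epsilon>0$.
\end{theorem}

In case (b) we have $t_{cr}/n\to\infty$, so the transition is not at $t_{cr}$. Part (b) is the flawed-variable obstruction of Achlioptas et al.\ (2001) and Frieze and Molloy (2006). The new content is (a), which says that the first moment is exact as soon as this obstruction disappears. Taking $d=n^\alpha$ gives both theorems of Xu and Li (2000) without their side conditions.

\begin{corollary}
Let $k\ge2$, $\alpha>0$, $r>0$ and $0<p<1$ be any constants, $d=n^\alpha$ and $t=rn\ln n$. Put $r_{cr}=-\alpha/\ln(1-p)$ and $p_{cr}=1-e^{-\alpha/r}$. Then
\begin{align}
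\lim_{n\to\infty}\Pr(Sat)&=1\quad\text{when }r<r_{cr},\text{ equivalently }p<p_{cr},\\
\lim_{n\to\infty}\Pr(Sat)&=0\quad\text{when }r>r_{cr},\text{ equivalently }p>p_{cr}.
\end{align}
\end{corollary}

\begin{theorem}\label{t2}
For every constraint hypergraph on $n$ variables, all tightnesses $p_C<1$ and every $d$, relations drawn as in Model RB or Model RD satisfy
\begin{equation}\label{kk}
1-8\sqrt{\frac{\lambda\log_2(2n)}{d}}\ \le\ \Pr(Sat)\ \le\ \frac d\lambda.
\end{equation}
\end{theorem}

This is an analogue, for the domain size, of the Kahn--Kalai theorem of Park and Pham (2024). As in that theorem, the logarithm cannot be removed (Section \ref{s2}).

\begin{theorem}\label{t3}
Let $k$, $d$ and $p$ be functions of $n$ with $2\le k=o(n)$ and $\ln d/\ln\ln n\to\infty$. Then Model RB has an exact phase transition at $t_{cr}$ if and only if $\Delta\to\infty$.
\end{theorem}

\begin{theorem}\label{t4}
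Let $k\ge2$ and $0<\beta<k-1$ be constants. Suppose that $\ln d/\ln\ln n\to\infty$ and $\ln\tau/\ln d\to\beta$, so that $t_{cr}\sim n/\beta$. Then Model RB has an exact phase transition at $c_k(\beta)n$, where $c_k(\beta)$ is a constant with $0<c_k(\beta)<1/\beta$. This constant is the threshold value of $t/n$ for the property $\rho(H)>1/\beta$.
\end{theorem}

Theorem \ref{t2} is proved first, since the other proofs use it.

\section{Proof of Theorem \ref{t2}}\label{s2}

Let $S$ attain the maximum in the definition of $\lambda$. The expected number of assignments to $S$ that satisfy the constraints inside $S$ is $(d/\lambda)^{|S|}$. This proves the upper bound when $d\le\lambda$, and otherwise the bound is trivial. The next lemma reduces the lower bound to Model RD.

\begin{lemma}\label{rd}
On any hypergraph, $\Pr(Sat)$ in Model RB is at least $\Pr(Sat)$ in Model RD with the same tightnesses.
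\end{lemma}

\begin{proof}
Fix all relations except that of one constraint, of arity $k$ and tightness $p$. Let $X$ be the set of tuples on its scope that extend to an assignment satisfying all the other constraints. The instance is unsatisfiable exactly when all of $X$ is incompatible. This has probability $p^{|X|}$ in Model RD, and
\[
\prod_{i=0}^{|X|-1}\frac{\max(pd^k-i,0)}{d^k-i}\le p^{|X|}
\]
in Model RB. Now change the relations from one model to the other, one at a time.
\end{proof}

For the rest of this section we work in Model RD, with $H$ and the $p_C$ fixed and the domain varying. Consider the domain $[j]\cup\{*\}$, with $j+1$ values. Let $P(j,s)$ be the probability that there is an assignment which takes the value $*$ on a set $S$ of at most $s$ variables, and nowhere else, and which satisfies every constraint whose scope is not contained in $S$. Then $P(0,n)=1$, and $P(j,0)$ is the probability of being satisfiable with domain $[j]$.

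\begin{lemma}\label{step}
For integers $j\ge0$, $s\ge1$ and $b\ge1$,
\begin{equation}
P(j+b-1,\lfloor s/2\rfloor)\ge P(j,s)-2\sqrt{\xi_s},\qquad\text{where }\xi_s=\sum_{i>s/2}\binom si\Big(\frac\lambda b\Big)^i.
\end{equation}
\end{lemma}

\begin{proof}
Take the domain $A\cup A'$, where $A$ and $A'$ are disjoint, $|A|=j$ and $|A'|=b$. An {\em entry} is a constraint together with a tuple on its scope. It is {\em inner} if all its values lie in $A'$.

Call $\sigma\in(A')^n$ {\em useful} if there are a set $S_\sigma$ of at most $s$ variables and an assignment $x^\sigma$ with the following properties: $x^\sigma$ equals $\sigma$ on $S_\sigma$, takes values in $A$ elsewhere, and satisfies every constraint whose scope is not contained in $S_\sigma$. Each $\sigma$ is useful with probability $P(j,s)$, and usefulness depends only on the entries that are not inner. Condition on those entries. Let $\cG$ be the set of useful $\sigma$, and fix $S_\sigma$ and $x^\sigma$ for each $\sigma\in\cG$.

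Let $W$ be the random set of compatible inner entries, and write $\mu(T)=\Pr(T\subseteq W)$. For $\sigma\in\cG$, let $T_\sigma$ consist of the entries $(C,\sigma|_{V(C)})$ with $V(C)\subseteq S_\sigma$. Define
\begin{equation}\label{Z}
Z(W)=b^{-n}\sum_{\sigma'\in\cG}\frac{{\bf 1}[T_{\sigma'}\subseteq W]}{\mu(T_{\sigma'})}.
\end{equation}
Choose $\sigma$ uniformly from $(A')^n$, independently of the instance. For fixed $T$, the set $W\cup T$ has the law of $W$ conditioned on $T\subseteq W$. Hence
\begin{equation}\label{plant}
\Pr\big(\sigma\in\cG,\ Z(W\cup T_\sigma)\le\sqrt{\xi_s}\big)
=E\big(Z(W){\bf 1}[Z(W)\le\sqrt{\xi_s}]\big)\le\sqrt{\xi_s}.
\end{equation}

For $\sigma'\in\cG$ put $I=I(\sigma,\sigma')=\{v\in S_{\sigma'}:\sigma'_v=\sigma_v\}$. Let $Z'$ be the part of the sum $Z(W\cup T_\sigma)$ that comes from those $\sigma'$ with $|I|>s/2$, and let $Z'=0$ if $\sigma\notin\cG$. Every entry of $T_\sigma\cap T_{\sigma'}$ has its scope inside $I$. So for fixed $\sigma,\sigma'\in\cG$,
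\[
\frac{\Pr(T_{\sigma'}\subseteq W\cup T_\sigma)}{\mu(T_{\sigma'})}=\frac1{\mu(T_\sigma\cap T_{\sigma'})}\le\prod_{V(C)\subseteq I}\tau_C\le\lambda^{|I|}.
\]
For fixed $\sigma'$ and uniform $\sigma$ we have $\Pr(|I|=i)\le\binom si b^{-i}$. Therefore $E(Z')\le\xi_s$, and $\Pr(Z'>\sqrt{\xi_s})\le\sqrt{\xi_s}$.

Combine this with (\ref{plant}) and remove the conditioning. With probability at least $P(j,s)-2\sqrt{\xi_s}$, we have $\sigma\in\cG$ and $Z(W\cup T_\sigma)>Z'$. In that case some $\sigma'\in\cG$ has $T_{\sigma'}\subseteq W\cup T_\sigma$ and $|I|\le s/2$. The assignment $x^{\sigma'}$ agrees with $\sigma$ exactly on $I$. It satisfies the constraints not inside $S_{\sigma'}$ by its definition. It also satisfies those inside $S_{\sigma'}$ but not inside $I$, because their entries are not in $T_\sigma$ and so lie in $W$.

Finally, at each variable $v$ rename the value $\sigma_v$ as $*$ and the other values as $1,\dots,j+b-1$. Since $\sigma$ is independent of the instance, the renamed instance again follows Model RD. The event just found is then contained in the event that defines $P(j+b-1,\lfloor s/2\rfloor)$.
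\end{proof}

Let $h=\lfloor\log_2n\rfloor+1$, $b=\lfloor d/h\rfloor+1$ and $u=\lambda/b\le\lambda h/d$. If $u>1/64$, the lower bound in (\ref{kk}) is negative. Otherwise $\xi_s\le2^su^{(s+1)/2}=\frac12(4u)^{(s+1)/2}$. Starting from $P(0,n)=1$, apply Lemma \ref{step} $h$ times. The values of $s$ used are distinct, and the last step ends at $s=0$. As $h(b-1)\le d$ and $(4u)^{1/4}\le1/2$,
\[
\Pr(Sat)\ge P(h(b-1),0)\ge1-\sqrt2\sum_{s\ge1}(4u)^{(s+1)/4}\ge1-8\sqrt u.
\]
Hence Theorem \ref{t2} is proved.

To see that the logarithm is needed, let $H$ be a star with $n-1$ binary constraints, with $p=1/2$ and $d\sim\ln n$ even. Then $\lambda<2$. In either model, a given value of the centre is excluded by a given constraint with probability at least $(1/2-1/d)^d=n^{-\ln2+o(1)}$. So $\Pr(Sat)\le d\exp(-n^{1-\ln 2-o(1)})\to0$.

\section{Proof of Theorem \ref{t3} and Theorem \ref{t4}}

From now on $H$ is random, as in Step 1.

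\begin{lemma}\label{dens}
Let $0<\epsilon<1$ be a constant, $2\le k\le n$, $\Delta\to\infty$ and $t\le(1-\epsilon)t_{cr}$. Then whp $\lambda\le d^{1-\epsilon/2}$.
\end{lemma}

\begin{proof}
For a set $S$ of size $sn$, put $a=(1-\epsilon/2)st_{cr}$. It suffices to show that whp $m(S)\le a$ for all $S$. If $s\ge1-\epsilon/2$, then $m(S)\le t\le a$. Otherwise let $y=(k-1)\ln(1/s)\ge\epsilon/2$. The variable $m(S)$ is binomial with mean at most $ts^k\le ae^{-y}$, so the Chernoff bound gives
\[
\Pr(m(S)\ge a)\le\exp\big(-a(y-1+e^{-y})\big)\le\exp\big(-c\Delta\,sn\ln(e/s)\big)
\]
for some $c=c(\epsilon)>0$. Here we used that $(y-1+e^{-y})/y$ is positive and increasing, that $k-1\ge k/2$, and that $\ln(e/s)\le(1+2/\epsilon)\ln(1/s)$. There are at most $\exp(sn\ln(e/s))$ sets of this size. The total failure probability is therefore at most $\sum_{j\ge1}e^{-(c\Delta-1)j}\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t3}]
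Suppose $\Delta\to\infty$. By Lemma \ref{dens} and Theorem \ref{t2}, for $t\le(1-\epsilon)t_{cr}$ the probability of being unsatisfiable is at most $o(1)+8(d^{-\epsilon/2}\log_2(2n))^{1/2}\to0$. The other side is (\ref{first}).

Conversely, suppose $\Delta\le\Delta_0$ along a subsequence. Put $\kappa=e^{-2\Delta_0}/2$ and $t=\lfloor(1-\kappa/3)t_{cr}\rfloor$. Since $\tau\le d^k$, we have $t_{cr}\ge n/k\to\infty$, so $t\ge(1-\kappa/2)t_{cr}$ for large $n$. A variable lies in no scope with probability $(1-k/n)^t\ge2\kappa$, and these events are pairwise negatively correlated. By the Chebyshev inequality, whp at least $\kappa n$ variables lie in no scope. Counting assignments to the other variables gives
\[
\Pr(Sat)\le o(1)+d^{(1-\kappa)n}\tau^{-t}\le o(1)+d^{-\kappa n/2}
\]
along the subsequence. So the transition is not at $t_{cr}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t4}]
For $t=\lfloor cn\rfloor$ define
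\[
\Psi_n(c)=\frac1n\max_S\big(\beta m(S)-|S|\big),
\]
where $S$ may be empty. We first show that $\Psi_n(c)$ converges in probability to a constant $\Psi(c)$. Changing $\beta$ by $z$ changes $\Psi_n(c)$ by at most $c|z|$, so we may assume that $\beta=a/b$ is rational.

Form a bipartite graph $G_n$ with $a$ copies of each constraint and $b$ copies of each variable, joining two copies when the variable lies in the scope. By the deficiency form of Hall's theorem, its matching number is $\nu(G_n)=at-bn\Psi_n(c)$. The incidence graph of $H$ converges locally in probability to a Galton--Watson tree, so $G_n$ also has a deterministic local limit law. Theorem 1 of Bordenave, Lelarge and Salez (2013) states that if finite graphs $G_n$ have a local weak limit, then $\nu(G_n)/|V(G_n)|$ converges to a number determined by that limit. Applying it along almost surely convergent subsequences proves the claim. The function $\Psi$ is nonnegative and nondecreasing, and we set
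\begin{equation}
c_k(\beta)=\inf\{c>0:\Psi(c)>0\}.
\end{equation}

Next, for a constant $\theta>1/(k-1)$, the expected number of sets of size $j$ with $m(S)\ge\theta j$ is at most
\begin{equation}\label{small}
\Big(\frac{en}j\Big)^j\Big(\frac{ec}\theta\Big(\frac jn\Big)^{k-1}\Big)^{\theta j}
=\Big[e\Big(\frac{ec}\theta\Big)^\theta\Big(\frac jn\Big)^{(k-1)\theta-1}\Big]^j.
\end{equation}
Choose $0<s_0\le1$ so that the bracket is at most $1/2$ for $j\le s_0n$. By dominated convergence, whp there is no such set with $1\le j\le s_0n$. For small $c$ we can take $s_0=1$, and the choice $\theta=1/\beta$ then shows that $c_k(\beta)>0$. Taking for $S$ the variables that lie in some scope gives $\Psi(c)\ge\beta c-1+e^{-kc}$. Hence $c_k(\beta)<1/\beta$.

{\bf Case 1:} $c>c_k(\beta)$. Whp $\beta\rho(H)\ge1+\Psi(c)/2$, so $\lambda\ge d^{1+\Psi(c)/2-o(1)}$. By Theorem \ref{t2}, $\Pr(Sat)\to0$.

{\bf Case 2:} $c<c_k(\beta)$. Fix $c'\in(c,c_k(\beta))$ and $\theta\in(1/(k-1),1/\beta)$, and take $s_0$ as above. Choose $\zeta>0$ with $1-\zeta\ge\beta\theta$ and $4\zeta\le\beta(c'-c)s_0^k$. Suppose that $\beta\rho(H)>1-\zeta$, and let $S$ attain $\rho(H)$. Outside an event of probability $o(1)$, we have $|S|>s_0n$ by (\ref{small}). Add random scopes until there are $\lfloor c'n\rfloor$ in all. Whp at least $(c'-c)s_0^kn/2$ of the new ones fall inside $S$, which gives $\Psi_n(c')\ge-\zeta+2\zeta=\zeta$. But $\Psi(c')=0$. So whp $\beta\rho(H)\le1-\zeta$, and $\lambda\le d^{1-\zeta+o(1)}$. By Theorem \ref{t2}, $\Pr(Sat)\to1$.

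Since $\Pr(Sat)$ is nonincreasing in $t$, the two cases prove the theorem.
\end{proof}

\section{Proof of Theorem \ref{t1}}

We begin with (b), where we may assume $\epsilon\le1$. A constraint with first variable $v$ {\em kills} a value $a$ of $v$ if all $d^{k-1}$ tuples beginning with $a$ are incompatible. This has probability $\kappa\ge(p-1/d)^{d^{k-1}}$. For each constraint pick a uniform value $a$, and give it the label $(v,a)$ if it kills $a$.

Use a Poisson number of constraints with mean $\epsilon n/2$; whp this number is at most $t$. The numbers of constraints with the various labels are then independent Poisson variables with mean $\epsilon\kappa/(2d)$. So each variable $v$, independently of the others, receives all $d$ labels $(v,a)$ with probability at least
\[
\Big(\frac{\epsilon\kappa}{4d}\Big)^d=p^{(1+o(1))d^k}\ge n^{-(1-\delta)^k-o(1)}.
\]
Whp some variable has all its values killed, which proves (b).

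For (a), by (\ref{first}) it remains to treat $t\le(1-\epsilon)t_{cr}$. As $\Delta\to\infty$, Lemma \ref{dens} gives $\lambda\le d^{1-\epsilon/2}$ whp. If $d>(\ln n)^{4/\epsilon}$, Theorem \ref{t2} finishes the proof. Passing to subsequences, we may assume that
\begin{equation}\label{range}
(1+\delta)d_{cr}\le d\le(\ln n)^{4/\epsilon}.
\end{equation}
By Lemma \ref{rd} we may work in Model RD. Below, $n$ is large, and $K$, $c$ and the implied constants are positive and depend only on $k,p,\epsilon,\delta$. They may change from line to line. Note that $t\le Kn\ln d$. Put
\[
L=\lfloor\ln n/\ln d\rfloor,\qquad \eta=d^{-1/9}.
\]
By (\ref{range}), $L\to\infty$, $L\le Kd^k$ and $(K\ln d)^L=n^{o(1)}$.

\subsection{Small trees are satisfiable}

For a set $\cQ$ of constraints, let $V(\cQ)$ be the union of their scopes, and let $\ex(\cQ)=(k-1)|\cQ|-|V(\cQ)|$. A connected set has $\ex(\cQ)\ge-1$, and it is a {\em tree} when equality holds.

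\begin{lemma}\label{count}
For $i\in\{-1,0,1\}$ and $l\ge1$, the expected number of connected sets of $l$ constraints with $\ex\ge i$ is at most $n^{-i}(K\ln d)^l$.
\end{lemma}

\begin{proof}
Such a set has $kl$ positions. Join two positions when they hold the same variable. A spanning forest of this graph has $l+\ex(\cQ)\ge l+i$ edges. We can therefore choose $l-1$ edges that link the constraints in a spanning tree, and extend them to a forest on the positions with $l+i$ edges. There are at most $(et/l)^l$ choices of the constraints, and at most $l^{l-2}k^{2(l-1)}(kl)^{2(i+1)}\le(Kl)^l$ choices of the forest. Revealing the positions one by one, we see that the required equalities hold with probability at most $(n-k+1)^{-(l+i)}$. Multiplying these bounds gives the lemma.
\end{proof}

The next lemma is the only place where the constant in $d_{cr}$ is needed.

\begin{lemma}\label{tree}
Whp every tree with at most $L$ constraints is satisfiable.
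\end{lemma}

\begin{proof}
Choose $0<\gamma<1$ with $(1-\gamma)(1+\delta)^k>1$, and put $\theta=p^{-(1-\gamma)d^{k-1}}$. Fix the scopes of a tree with at most $L$ constraints, and choose a root variable. Let $J_v$ be the number of values of $v$ that do not extend to a solution of the subtree below $v$. Let $G_v$ be the event that $J_u<d$ for every child $u$ of $v$. Observe that $J_v<d$ implies $G_v$. We show by induction from the leaves that
\begin{equation}\label{mgf}
E\big(\theta^{J_v}{\bf 1}[G_v]\big)\le2.
\end{equation}

For a leaf, $J_v=0$. Otherwise consider a constraint $C$ directly below $v$, with children $u_1,\dots,u_{k-1}$. Let $Y_C$ count the values of $v$ that form no compatible tuple with extendable values of these children. Condition on the subtrees below the children, and suppose all $J_{u_i}<d$. With $z=\prod_i(1-J_{u_i}/d)$, we have $zd^{k-1}\ge1$ and $(1-z)d\le\sum_iJ_{u_i}$. The variable $Y_C$ is binomial with parameters $d$ and $p^{zd^{k-1}}$. So the conditional mean of $\theta^{Y_C}$ is at most $(1+\theta p^{zd^{k-1}})^d$.

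If $z\ge1-\gamma/2$, this is at most $(1+p^{\gamma d/2})^d\le1+e^{-cd}$. If $z<1-\gamma/2$, then
\[
1+\theta p^{zd^{k-1}}=\theta^{1-z}\big(\theta^{-(1-z)}+p^{\gamma zd^{k-1}}\big)
\le\theta^{1-z}\big(\theta^{-\gamma/2}+p^\gamma\big)\le e^{-c}\theta^{1-z}.
\]
In both cases the conditional mean is at most $1+e^{-cd}\prod_i\theta^{J_{u_i}}$. The induction hypothesis and the independence of the subtrees give
\[
E\big(\theta^{Y_C}{\bf 1}[J_{u_i}<d\text{ for all }i]\big)\le1+2^{k-1}e^{-cd}.
\]
Now $J_v\le\sum_CY_C$, and the branches below $v$ are independent. So the left side of (\ref{mgf}) is at most $(1+2^{k-1}e^{-cd})^L\le2$, as required.

If the tree is unsatisfiable, a lowest variable $v$ with $J_v=d$ satisfies $G_v$. By (\ref{mgf}), the tree is unsatisfiable with probability at most
\[
2kL\theta^{-d}\le2kL\,n^{-(1-\gamma)(1+\delta)^k}.
\]
By Lemma \ref{count}, the expected number of trees with at most $L$ constraints is at most $n^{1+o(1)}$. A union bound completes the proof.
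\end{proof}

\subsection{Removing the atypical constraints}

A {\em line} in $[d]^k$ is obtained by fixing all coordinates but one. The indicator of $R_C$ on a line is a vector in $\{0,1\}^d$. Call $C$ {\em good} if
\begin{itemize}
\item the sum of every such vector is within $d^{2/3}$ of $(1-p)d$, and
\item the vectors of any two distinct parallel lines have inner product within $d^{2/3}$ of $(1-p)^2d$.
\end{itemize}
Otherwise call $C$ {\em bad}. Goodness is preserved when the values in any coordinate are permuted. By the Hoeffding inequality, $C$ is bad with probability at most $e^{-d^{1/3}}$, independently of $H$ and of the other constraints.

Start with $\cF$ equal to the set of bad constraints. As long as there is a connected set $\cQ$ of at most four constraints outside $\cF$ with
\begin{equation}\label{rule}
|V(\cQ)\setminus V(\cF)|<(k-1)|\cQ|,
\end{equation}
add to $\cF$ the first such set in some fixed order. Let $B=V(\cF)$ when the process ends.

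\begin{lemma}\label{closure}
Whp the final set $\cF$ is satisfiable and $|B|\le5kn/d$.
\end{lemma}

\begin{proof}
Whp the following three statements hold.

(i) Every connected set of at most $4kL+4$ constraints has $\ex\le0$. By Lemma \ref{count}, the expected number of exceptions is at most $n^{-1+o(1)}$.

(ii) Every connected set in which at least a fifth of the constraints are bad is a tree with at most $L$ constraints. Indeed, a given set of $l$ constraints has that many bad ones with probability at most $2^le^{-ld^{1/3}/5}$. By Lemma \ref{count}, the expected number of exceptions is at most $\sum_{l\ge1}d^{-2l}+n\sum_{l>L}d^{-2l}=o(1)$.

(iii) There are at most $n/d$ bad constraints. This follows from the Markov inequality.

We claim that at every stage, each component of $\cF$ is a tree with at most $L$ constraints, whose numbers $g$ and $b$ of good and bad constraints satisfy $g\le4(b-1)$. At the start this follows from (ii). Suppose that the added set $\cQ$ meets $j$ components, so $j\le4k$. The new component has at most $4kL+4$ constraints, and by (\ref{rule}) it has $\ex\ge1-j$. Thus $j\ge1$ by (i). It also satisfies $g\le4(b-j)+4\le4b$, so by (ii) it is a tree with at most $L$ constraints. Then $-1\ge1-j$, which gives $j\ge2$ and $g\le4(b-1)$. This proves the claim.

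The claim and (iii) give $|\cF|\le5n/d$. The claim and Lemma \ref{tree} show that $\cF$ is satisfiable.
\end{proof}

Assume that the conclusion of Lemma \ref{closure} holds, and assign to $B$ the lexicographically first solution $y$ of $\cF$. Every constraint outside $\cF$ is good. It has at least $k-1$ variables outside $B$, since (\ref{rule}) fails for a single constraint. Call it {\em residual} if it has at least two variables outside $B$.

For a good constraint, restrict the function $\tau{\bf 1}_{R_C}-1$ by fixing all coordinates but two, and let $M$ be the resulting $d\times d$ matrix. The diagonal entries of $MM^{\top}$ are $O(d)$ and the other entries are $O(d^{2/3})$. So the operator norm of $M$ satisfies
\begin{equation}\label{op}
\|M\|^2=O(d^{5/3}).
\end{equation}
We now choose a domain $D_v\subseteq[d]$ for each $v\notin B$.

{\bf Case 1:} $k\ge3$. Every constraint outside $\cF$ is residual, and we take $D_v=[d]$.

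{\bf Case 2:} $k=2$. Let $B_1$ be the set of variables at distance one from $B$, and $B_2$ the set at distance two. Since (\ref{rule}) fails for connected sets of two, three and four constraints, the following hold:
\begin{itemize}
\item each $u\in B_1$ has exactly one constraint joining it to $B$;
\item no constraint joins two variables of $B_1$;
\item each $v\in B_2$ has exactly one constraint joining it to $B_1$.
\end{itemize}
For $u\in B_1$, let $D_u$ be the set of values compatible with $y$. Then $|D_u|=(1-p)d+O(d^{2/3})$. For $v\in B_2$, joined to $u\in B_1$ by a constraint with matrix $M$, let
\[
D_v=\Big\{b\in[d]:\Big|\sum_{a\in D_u}M_{ab}\Big|\le\eta d\Big\}.
\]
By (\ref{op}), this excludes at most $\|M\|^2d/(\eta d)^2=O(\eta d)$ values. For every other variable take $D_v=[d]$.

In both cases $d_v:=|D_v|\ge(1-p)d/2$. Moreover, an assignment in $\prod_{v\notin B}D_v$ that satisfies the residual constraints forms, together with $y$, a solution of the whole instance.

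\subsection{Balanced weights}

Fix a residual constraint $C$. Let $U_C=V(C)\setminus B$, and give $\Omega_C=\prod_{v\in U_C}D_v$ the uniform probability measure. Norms and inner products of functions refer to this measure. Let $f$ be the function $\tau{\bf 1}_{R_C}$ on $\Omega_C$, with the variable in $B$, if there is one, set according to $y$. It has two properties.

(P1) The average of $f$ along every line of $\Omega_C$ is $1+O(\eta)$. For a line in the direction of a variable of $B_1$ (in Case 2), the other variable lies in $B_2$, and the claim is the definition of its domain. Every other line omits only $O(\eta d)$ points of a full line of a good constraint.

(P2) If $g$ and $h$ are functions of single, different coordinates, then $|\langle(f-1)g,h\rangle|=O(\eta)\|g\|\|h\|$. To see this, fix the other coordinates and use (\ref{op}), which also bounds every submatrix of $M$.

Every function $w$ on $\Omega_C$ has a unique orthogonal decomposition $w=\sum_{T\subseteq U_C}w_T$, in which $w_T$ depends only on the coordinates in $T$ and has mean zero in each of them.

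\begin{lemma}\label{weight}
There is a real function $w=w^C$ on $\Omega_C$ that vanishes on the incompatible tuples and satisfies
\[
w_\emptyset=1,\qquad w_T=0\ \ (|T|=1),\qquad \|w_T\|^2=O(\eta)\ \ (\emptyset\ne T\ne U_C),\qquad \|w\|^2=\tau+O(\eta).
\]
\end{lemma}

\begin{proof}
Let $\cL$ be the span of the functions of one coordinate, and let $\Pi$ be the orthogonal projection onto $\cL$. We claim that $|\langle(f-1)g,h\rangle|=O(\eta)\|g\|\|h\|$ for all $g,h\in\cL$. Split $g$ and $h$ into their at most $k+1$ orthogonal components. For two components on different coordinates, use (P2). For any other pair, first average along a coordinate on which neither depends, and use (P1). Such a coordinate exists because $|U_C|\ge2$.

Thus the operator $g\mapsto\Pi(fg)$ on $\cL$ is within $O(\eta)$ of the identity. Hence there is $g\in\cL$ with $\Pi(fg)=1$ and $\|g-1\|=O(\eta)$. Put $w=fg$. The first two properties say exactly that $\Pi w=1$. Also $\|w-f\|=O(\eta)$, and $\|f\|^2=\tau\langle f,1\rangle=\tau+O(\eta)$, which gives the last property. If $\emptyset\ne T\ne U_C$, then $f_T$ is a component of the average of $f-1$ along a coordinate outside $T$. So $\|f_T\|=O(\eta)$ by (P1), and the third property follows.
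\end{proof}

\subsection{The second moment}

Condition on the data $(H,\cF,y,(D_v))$. For each residual $C$ and each $v\in U_C$, take a permutation $\pi_{C,v}$ of $[d]$ that fixes every value outside $D_v$. Let $\pi_C$ apply these permutations coordinatewise, and replace $R_C$ by $\pi_C^{-1}R_C$.

This operation preserves the probability of the instance, and it leaves the data unchanged. Indeed, the set of bad constraints is unchanged, and hence so is $\cF$. The relations that determine $y$ and the sets $D_u$ for $u\in B_1$ are untouched. For $v\in B_2$, the sums that define $D_v$ are only permuted within $D_v$. The conditional law of the instance is therefore invariant under the operation.

Consequently we may fix an instance with the given data, choose all the $\pi_{C,v}$ independently and uniformly, and bound the probability that the permuted instance is satisfiable. With $E_x$ denoting the average over $x\in\prod_{v\notin B}D_v$, define
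\begin{equation}
Z=E_x\prod_{C\text{ residual}}w^C\big(\pi_C(x|_{U_C})\big).
\end{equation}
If $Z\ne0$, the permuted instance is satisfiable. Since $w^C_\emptyset=1$, we have $E(Z)=1$. The Cauchy inequality then gives $\Pr(Z\ne0)\ge1/E(Z^2)$, whatever the signs of the weights.

For two assignments $x,x'$, put $\chi_v=1$ if $x_v=x'_v$, and $\chi_v=-1/(d_v-1)$ otherwise. If $\pi$ is a uniform permutation of $D_v$ and $g,h$ are functions on $D_v$ with mean zero, then $E\big(g(\pi x_v)h(\pi x'_v)\big)=\chi_v\langle g,h\rangle$. Applying this in each coordinate gives
\[
E\Big(w^C\big(\pi_C(x|_{U_C})\big)\,w^C\big(\pi_C(x'|_{U_C})\big)\Big)=\sum_{T\subseteq U_C}\|w^C_T\|^2\prod_{v\in T}\chi_v.
\]
When $x$ and $x'$ are independent and uniform, the $\chi_v$ are independent, with $E\chi_v=0$ and $|E\chi_v^l|\le E\chi_v^2=1/(d_v-1)$ for $l\ge2$. Expanding the product over $C$, we obtain
\begin{equation}\label{second}
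E(Z^2)\le1+\sum_{S\ne\emptyset}\Big(\frac Kd\Big)^{|S|}A(S),\qquad
A(S)=\sum_{(T_C)}\prod_C\|w^C_{T_C}\|^2.
\end{equation}
The last sum is over families of sets $T_C\subseteq U_C\cap S$ in which no $T_C$ has size one and each variable of $S$ lies in at least two of the $T_C$. Write $j=|S|$. We divide the sum in (\ref{second}) into two parts.

{\bf Case 1:} $j\le n/\ln d$. Let $z=\sqrt{n/(j\ln d)}\ge1$. Every family has $\sum_C|T_C|\ge2j$, and $\|w^C_T\|^2\le\tau$ for $T\neq\emptyset$. Hence
\[
A(S)\le A^*(S):=z^{-2j}\prod_C\Big(1+\tau\sum_{T\subseteq V(C)\cap S,\ |T|\ge2}z^{|T|}\Big),
\]
where the product now runs over all $t$ constraints. The quantity $A^*(S)$ depends only on $H$. Under the unconditioned law of $H$ its factors are independent. Since $zj/n\le1$, each has mean at most $1+\tau2^k(zj/n)^2=1+\tau2^kj/(n\ln d)$. Thus $E(A^*(S))\le(Kj\ln d/n)^j$, and
\[
E\sum_{1\le|S|\le n/\ln d}\Big(\frac Kd\Big)^{|S|}A^*(S)
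\le\sum_{j\ge1}\Big(\frac{en}j\cdot\frac Kd\cdot\frac{Kj\ln d}n\Big)^j=o(1).
\]
By the Markov inequality, whp $H$ is such that this part of (\ref{second}) is $o(1)$.

{\bf Case 2:} $j>n/\ln d$. By Lemma \ref{weight}, $\sum_{T\subseteq U_C\cap S}\|w_T^C\|^2$ equals $\tau+O(\eta)$ if $U_C\subseteq S$, and $1+O(\eta)$ otherwise. Therefore
\[
A(S)\le(1+K\eta)^t\,\tau^{m(S\cup B)}\le(1+K\eta)^t\lambda^{j+|B|}\le e^{2j}d^{(1-\epsilon/2)j}.
\]
The last step uses $\lambda\le d^{1-\epsilon/2}$, $K\eta t\le j$ and $|B|\ln d\le j$. There are at most $(e\ln d)^j$ sets of size $j$. So this part of (\ref{second}) is at most $\sum_{j\ge1}(Kd^{-\epsilon/2}\ln d)^j=o(1)$.

Combining the two cases, whp the data are such that $E(Z^2)\le1+o(1)$, uniformly over all instances with those data. Hence $\Pr(Sat)\to1$, and Theorem \ref{t1} is proved.

\section{The Relation between Model B and Model RB}

Xu and Li (2000) identify the setting $\langle n,d,p_1,p_2\rangle$ of Model B with binary Model RB by taking $t=p_1n(n-1)/2$ and $p=p_2$. Under this identification, their theorem supports the prediction $E(N)=1$ when $d^2>n$ and $p_1(n-1)\ge2\log_2d$.

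Our results separate the roles of these two requirements. For fixed $p_2$, Theorem \ref{t1} replaces the first by $d^2\ge(1+\delta)\ln n/\ln(1/p_2)$ and drops the second. When $p_2$ varies and $d$ exceeds every power of $\ln n$, Theorem \ref{t3} shows that the prediction is exact precisely when the average degree $p_1(n-1)$ at the predicted point tends to infinity, however slowly. This agrees with the experiments of Prosser (1996), in which the prediction was accurate except for small $p_1$.

For bounded average degree, Theorem \ref{t4} shows that the densest part of the constraint hypergraph takes over. As an example with higher arity, let $k=3$, $d=n^\alpha$ and $p=1-1/d$, so that $\beta=1$ and $t_{cr}=n$. By Hall's theorem, $\rho(H)\le1$ means that the constraints can be matched to distinct variables in their scopes. The threshold for this property is the load threshold of cuckoo hashing (Fountoulakis \& Panagiotou, 2012). The transition therefore occurs at $c_3(1)n\approx0.918n$ constraints.

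\section{Conclusions and Future Work}

For fixed $k$ and $p$, we have shown that the transition of Model RB is where the first moment places it as soon as the domain exceeds $(\ln n/\ln(1/p))^{1/k}$ by a constant factor, and that this bound is sharp. The restrictions in earlier theorems came from the method of proof. When $\ln d/\ln\ln n\to\infty$ and $k=o(n)$, the prediction is exact if and only if $\Delta\to\infty$.

Several questions remain. Theorem \ref{t1} says nothing about $d=(1+o(1))d_{cr}$. We have not treated varying $k$ or $p$ when $d$ is at most a power of $\ln n$, so our results do not include those for Boolean variables and growing arity. Finally, our proofs give no efficient way to find a solution, and it would be of interest to know how hard the instances near the transition are when the domain is as small as $d_{cr}$.

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

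Achlioptas, D., Kirousis, L., Kranakis, E., Krizanc, D., Molloy, M., \& Stamatiou, Y. (2001). Random constraint satisfaction: A more accurate picture. {\em Constraints, 6}, 329--344.

Achlioptas, D., \& Peres, Y. (2004). The threshold for random $k$-SAT is $2^k\log2-O(k)$. {\em Journal of the AMS, 17}, 947--973.

Alweiss, R., Lovett, S., Wu, K., \& Zhang, J. (2021). Improved bounds for the sunflower lemma. {\em Annals of Mathematics, 194}, 795--815.

Bordenave, C., Lelarge, M., \& Salez, J. (2013). Matchings on infinite graphs. {\em Probability Theory and Related Fields, 157}, 183--208. arXiv:1102.0712.

Cheeseman, P., Kanefsky, B., \& Taylor, W. (1991). Where the really hard problems are. In {\em Proceedings of IJCAI-91}, 331--337.

Ding, J., Sly, A., \& Sun, N. (2022). Proof of the satisfiability conjecture for large $k$. {\em Annals of Mathematics, 196}, 1--388.

Fan, Y., Shen, J., \& Xu, K. (2012). A general model and thresholds for random constraint satisfaction problems. {\em Artificial Intelligence, 193}, 1--17.

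Fountoulakis, N., \& Panagiotou, K. (2012). Sharp load thresholds for cuckoo hashing. {\em Random Structures \& Algorithms, 41}, 306--333.

Frankston, K., Kahn, J., Narayanan, B., \& Park, J. (2021). Thresholds versus fractional expectation-thresholds. {\em Annals of Mathematics, 194}, 475--495.

Friedgut, E. (1999). Sharp thresholds of graph properties, and the $k$-SAT problem. {\em Journal of the AMS, 12}, 1017--1054.

Frieze, A., \& Molloy, M. (2006). The satisfiability threshold for randomly generated binary constraint satisfaction problems. {\em Random Structures \& Algorithms, 28}, 323--339.

Frieze, A., \& Wormald, N. (2005). Random $k$-SAT: A tight threshold for moderately growing $k$. {\em Combinatorica, 25}, 297--305.

Galanis, A., Goldberg, L. A., Guo, H., \& Yang, K. (2021). Counting solutions to random CNF formulas. {\em SIAM Journal on Computing, 50}, 1701--1738.

Liu, J., Xu, K., \& Zhou, G. (2020). Exact phase transitions of Model RB with slower-growing domains. arXiv:2011.02700.

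Mossel, E., Niles-Weed, J., Sun, N., \& Zadik, I. (2022). A second moment proof of the spread lemma. arXiv:2209.11347.

Panchenko, D. (2026). The satisfiability threshold for random $K$-SAT and the zero-temperature M\'ezard--Parisi formula. arXiv:2611.35973.

Park, J., \& Pham, H. T. (2024). A proof of the Kahn--Kalai conjecture. {\em Journal of the AMS, 37}, 235--243.

Prosser, P. (1996). An empirical study of phase transitions in binary constraint satisfaction problems. {\em Artificial Intelligence, 81}, 81--109.

Smith, B. M., \& Dyer, M. E. (1996). Locating the phase transition in binary constraint satisfaction problems. {\em Artificial Intelligence, 81}, 155--181.

Williams, C. P., \& Hogg, T. (1994). Exploiting the deep structure of constraint problems. {\em Artificial Intelligence, 70}, 73--117.

Xu, K., \& Li, W. (2000). Exact phase transitions in random constraint satisfaction problems. {\em Journal of Artificial Intelligence Research, 12}, 93--103.

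Xu, K., \& Li, W. (2006). Many hard examples in exact phase transitions. {\em Theoretical Computer Science, 355}, 291--302.

\endgroup
\end{document}
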